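# Quantitative information flow, without a verdict: comparing leakage under repeated observations is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information hiding system is a finite channel from secrets to observables, together with a prior. The error probability of a Bayesian attacker after $n$ independent runs converges exponentially, to a limit that can be read off these data. We show that no algorithm can compare two such error curves. Given two rational channel matrices and the uniform prior, deciding whether the first has no more min-entropy leakage than the second for all $n$ is $\Pi^0_1$-complete. Deciding this for all large $n$ is $\Sigma^0_2$-complete, hence harder than the halting problem. The same holds for certain fixed pairs of strictly positive matrices, with only the prior as input, and for two one-bit views of a single system. For attackers with $k$ tries, where $k$ is a suitable constant, the comparison is undecidable already at leading order. It follows that no formula in the Chernoff, Rényi or Kullback-Leibler divergences of the rows is an exact criterion in general. The systems we construct have many states.

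**Keywords:** quantitative information flow, statistical attacks, min-entropy, views, undecidability.

## 1 Introduction

A countermeasure against a statistical attack is judged by comparison: the protected system should resist better than the original, or than a competing design. The evaluator seldom knows how many timing samples, protocol rounds or record attributes the attacker will collect. The comparison should therefore hold for every number of observations, or at least for every large one.

Boreale, Pampaloni and Paolini [6,7] provide a model in which this question is precise. A system is a channel matrix with a prior. The attacker sees $n$ independent outputs and guesses the secret, or a property of it called a *view*. For the secret, and for views that are partitions, they determine the limit of the error probability and bound its rate of convergence by Chernoff information. They also argue that security depends on the whole shape of the error curve.

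To see how curves get compared, take a uniform secret bit `s` and two procedures that publish `l`.

```
A(s): with probability 3/4 l=s, otherwise l=1-s
B(s): with probability 1/3 l=s, otherwise l=nil
```

After one run, the error probabilities are $1/4$ for `A` and $1/3$ for `B`. After two runs they are $1/4$ and $2/9$, so the order is reversed. The rates, $\log(2/\sqrt3)$ and $\log(3/2)$, show that `A` is safer in the long run. When limits and rates coincide, one would expect a finer analysis to settle the matter. The systems have no memory, their matrices are given explicitly, and the only free parameter is $n$.

In this paper we prove that no analysis works in general, and we determine the exact degree of unsolvability.

- *How much is leaked.* Whether one system leaks no more than another for all $n$ is $\Pi^0_1$-complete. For all large $n$ the question is $\Sigma^0_2$-complete. This holds under the uniform prior, and also for fixed strictly positive matrices when the prior is the input (Theorem 1).
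- *What is leaked.* The same classification applies to deciding which of two bits of the secret is better hidden by a single system (Theorem 2).
- *Several tries.* For some constant $k$, it is undecidable whether one $k$-tries error probability always exceeds another, or falls below it by a constant factor infinitely often. The factor depends on the instance (Theorem 3).

We reduce from exponential Diophantine equations. The difficulty is that an error probability is an average over all observation sequences, so a solution of the equation is normally drowned by the non-solutions. We overcome this by using the fact that a decision threshold can cut the lattice of observation counts at an offset such as $n\log 3$ modulo 1. Two such offsets delimit an arc of the circle, which moves with $n$. We arrange that only the integer tuples whose code falls in this arc contribute to the main term of the difference between two curves. Every tuple is then examined, almost alone, for suitable values of $n$.

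Sections 2 and 3 fix notation and the model. Section 4 states the results, together with the arithmetic theorem behind them. Section 5 treats attackers who target the secret, and Section 6 treats views and several tries. Section 7 discusses related work. The arithmetic theorem is proved in the Appendix.

## 2 Notations and preliminary notions

Logarithms are in base 2, and $0\in\mathbb N$. For real $x$, we write $\{x\}$ for the fractional part and $\|x\|$ for the distance to the nearest integer. For a vector $m$, we let $|m|=\sum_i|m_i|$. A function $y$ on an alphabet is extended to strings by $y(\omega^n)=\prod_t y(\omega_t)$. A set of positive integers has *bounded gaps* if it is infinite and the differences between its consecutive elements are bounded.

Let $U_1,U_2,\dots$ be a standard enumeration of the recursively enumerable sets. The set of $z$ with $U_z$ empty is $\Pi^0_1$-complete, and the set of $z$ with $U_z$ finite is $\Sigma^0_2$-complete [22]. We use three further classical results.

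**Fact 1 (Matiyasevich [17]).** There is an integer polynomial $Q(z,\mu)$ in $z,\mu_1,\dots,\mu_r,2^{\mu_1},\dots,2^{\mu_r}$ such that, for each $z\ge1$, the number of solutions $\mu\in\mathbb N^r$ of $Q(z,\mu)=0$ equals the cardinality of $U_z$.

This is the single-fold exponential Diophantine representation of the relation $\mu_1\in U_z$. Base 2 suffices, because $x^y$ is the remainder of $2^{uy}$ modulo $2^u-x$ for $u=xy+x+1$, and division with remainder has unique witnesses.

**Fact 2 (Baker and Feldman; see [3, Theorem 3.1]).** For distinct odd primes $q_1,\dots,q_r$ there is $\nu\ge1$ such that $\|\sum_i m_i\log q_i\|\ge(2+|m|)^{-\nu}$ for all nonzero $m\in\mathbb Z^r$.

**Fact 3 (Erdős–Turán–Koksma; see [9, Theorem 1.21]).** Let $t_1,\dots,t_M\in(\mathbb R/\mathbb Z)^2$ and let $H\ge1$ be an integer. The fraction of these points lying in a box differs from the area of the box by at most an absolute constant times
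$$\frac1H+\sum_{m\in\mathbb Z^2,\ 0<\max_i|m_i|\le H}\Big|\frac1M\sum_{j=1}^M e^{2\pi i\,m\cdot t_j}\Big|.$$

## 3 Formal set up

### 3.1 Basic definitions

We follow [7]. An *information hiding system* (ihs) consists of a finite set of states $\mathcal S$, a finite set of observables $\mathcal O$, a prior $p(s)$ and a channel matrix $p(o|s)$. All entries are rational. The state is drawn once and stays fixed over $n\ge1$ conditionally independent runs. The optimal attacker misses it with probability
$$P_e(n)=1-\sum_{o^n}\max_s\,p(s)\,p(o^n|s).$$
The *min-entropy leakage* [21] is $\mathcal L(n)=\log\big((1-P_e(n))/\max_s p(s)\big)$. Under the uniform prior it equals $\log\sum_{o^n}\max_s p(o^n|s)$, which is also its maximum over all priors [8].

A *view* is a random variable $W$ generated from the state by a matrix $q(w|s)$, independently of the observations given the state. Its error probability is
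$$P_e^W(n)=1-\sum_{o^n}\max_w\sum_s p(s)\,q(w|s)\,p(o^n|s).$$
A *balanced predicate* is a view that is a $\{0,1\}$-valued function of the state and takes each value with probability $1/2$. Finally, $P_{e,k}(n)$ is the least error probability of an attacker who outputs $k$ states and wins if the secret is among them.

### 3.2 The comparison problems

**Definition 1.** Let $P$ and $P'$ be two error curves. The problem ALWAYS asks whether $P(n)\ge P'(n)$ for all $n\ge1$. The problem EVENTUALLY asks whether this holds for all large $n$.

For two systems $A,B$ with the same prior, $P_e^A(n)\ge P_e^B(n)$ is equivalent to $\mathcal L_A(n)\le\mathcal L_B(n)$. Each value of an error curve is a rational number that can be computed from the system. Hence ALWAYS is in $\Pi^0_1$ and EVENTUALLY is in $\Sigma^0_2$, and only hardness needs proof.

## 4 Comparing error probabilities

**Theorem 1 (two systems).** *Consider the curves $P_e^A,P_e^B$ of two ihs's with the same states and the same prior.*

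*(a) When the prior is uniform and the matrices are the input, ALWAYS is $\Pi^0_1$-complete and EVENTUALLY is $\Sigma^0_2$-complete.*

*(b) For each of the two problems, there is a fixed pair of strictly positive matrices for which the same conclusion holds when the prior is the only input.*

In particular, neither the positive nor the negative instances of EVENTUALLY can be enumerated. No sound proof system with checkable proofs is complete for either verdict.

**Theorem 2 (two views).** *Consider the curves $P_e^W,P_e^{W'}$, where the input is one ihs with uniform prior and two balanced predicates $W,W'$. Then ALWAYS is $\Pi^0_1$-complete and EVENTUALLY is $\Sigma^0_2$-complete.*

One might try to recover decidability by ignoring differences that are asymptotically negligible. The next result shows that this fails for attackers with several tries.

**Theorem 3 (leading order).** *There are a constant $k$ and an algorithm that maps each $z\ge1$ to two ihs's $A,B$, with the same states and the uniform prior, such that:*

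- *if $U_z=\emptyset$, then $P^A_{e,k}(n)>P^B_{e,k}(n)$ for all $n\ge1$;*
- *if $U_z\ne\emptyset$, then for some $\delta>0$ we have $P^B_{e,k}(n)\ge(1+\delta)P^A_{e,k}(n)>0$ on a set of $n$ with bounded gaps.*

Call a condition *elementary* if it is a first-order formula over the reals with $+,\cdot,<,\exp$ and real constants. This covers inequalities between Chernoff, Rényi and Kullback-Leibler divergences of rows, with arbitrary quantification over their real parameters.

**Corollary 1.** *(a) No computable function of two ihs's bounds the least $n$ with $P_e^A(n)<P_e^B(n)$, when such an $n$ exists.*

*(b) For the fixed matrices of Theorem 1(b), no elementary condition on the prior agrees with the answer to the corresponding problem on all rational priors.*

All these results come from one statement about the following sequences.

**Definition 2 (basic sequence).** Let $\Omega$ be a finite set, let $d\ge1$, and let $y_0,\dots,y_d:\Omega\to\mathbb Q_{>0}$. For $\sigma\in\{0,1\}^d$ put $y_\sigma=y_0\prod_{i\ge1}y_i^{\sigma_i}$. The associated *basic sequence* is
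$$f(n)=\sum_{\omega^n\in\Omega^n}y_0(\omega^n)\prod_{i=1}^d\min\{1,y_i(\omega^n)\}=\sum_{\omega^n\in\Omega^n}\min_\sigma y_\sigma(\omega^n).\tag{1}$$

Up to scaling, $f(n)$ is the probability that an attacker gets every bit of a $d$-bit secret wrong, when $y_i(\omega^n)$ is the likelihood ratio for bit $i$.

**Example 1.** Take the rows $(\frac12,\frac12)$ and $(\frac13,\frac23)$, so that $d=1$ and $y_1=(\frac23,\frac43)$. If the second observable occurs $i$ times, then $\log y_1(\omega^n)=i+n\log\frac23$. The log-likelihood ratio thus lies on a copy of $\mathbb Z$ that shifts by an irrational amount at each run. Our construction is driven by shifts of this kind.

The next theorem says that the sign of a fixed combination of basic sequences can tell whether a set is empty, or finite. Only the coefficients depend on the set. The proof is in the Appendix.

**Theorem 4.** *There are an integer $h$, a constant $0<\tau<1$, a sequence $\kappa_n\ge n\tau^n$, and two families of sequences $D_z$ and $D'_z$ ($z\ge1$) with the following properties. Each family has the form*
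$$\sum_{j\in J^+}z^{h_j}f_j(n)-\sum_{j\in J^-}z^{h_j}f_j(n),\tag{2}$$
*where the finite sets $J^\pm$, the integers $0\le h_j\le h$ and the basic sequences $f_j$ do not depend on $z$. The $f_j$ share the same $\Omega$ and $d$, and $f_j(n)=O(\kappa_n)$. Moreover:*

1. *If $U_z=\emptyset$, then $D_z(n)\ge z^h\kappa_n/n$ for all $n\ge1$.*
2. *If $U_z\ne\emptyset$, then for some $\delta>0$ we have $D_z(n)\le-\delta\kappa_n$ on a set of $n$ with bounded gaps.*
3. *If $U_z$ is finite, then $D'_z(n)\ge z^h\kappa_n/n$ for all large $n$.*
4. *If $U_z$ is infinite, then $D'_z(n)\le-z^h\kappa_n/n$ for infinitely many $n$.*

The data describing (2) are finite and independent of $z$, so they can be built into a reduction. In the next two sections, $\Delta_z$ stands for either $D_z$ or $D'_z$. We write $y_{j,\sigma}$ for the functions $y_\sigma$ belonging to $f_j$, and we fix a rational $0<\lambda<1$ with $\lambda\sum_\omega y_{j,\sigma}(\omega)\le\frac12$ for all $j$ and $\sigma$.

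## 5 Attacks on the secret: comparing two systems

A *block* is a finite set $T$ of states, each with a rational weight $c_s>0$ and a distribution $p_s$ on observables. Put
$$\mathrm{Err}_T(n)=\sum_{o^n}\Big(\sum_{s\in T}c_sp_s(o^n)-\max_{s\in T}c_sp_s(o^n)\Big),\qquad \mathrm{Min}_T(n)=\sum_{o^n}\min_{s\in T}c_sp_s(o^n).$$
For real numbers $a_s$, inclusion–exclusion gives $\min_Ta_s=\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|+1}\max_{T'}a_s$. If $|T|\ge2$, we also have $\sum_{T'\subseteq T}(-1)^{|T'|}\sum_{s\in T'}a_s=0$. Therefore
$$\mathrm{Min}_T=\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|}\,\mathrm{Err}_{T'}\qquad(|T|\ge2).\tag{3}$$

Two finite lists of blocks, $\mathcal T^+$ and $\mathcal T^-$, define a pair of systems $A,B$. The state set is the disjoint union of all the blocks. The prior is $c_s/Z$, where $Z$ is the total weight. A run in state $s$ outputs a *label* together with a sample from $p_s$. In $A$, the label is the name of the block for blocks in $\mathcal T^+$, and the state itself for blocks in $\mathcal T^-$. In $B$ the two lists exchange roles. For $n\ge1$,
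$$P_e^A(n)-P_e^B(n)=\frac1Z\Big(\sum_{T\in\mathcal T^+}\mathrm{Err}_T(n)-\sum_{T\in\mathcal T^-}\mathrm{Err}_T(n)\Big).\tag{4}$$

*Proof of Theorem 1(a).* Let $T_j$ be the block with states $\sigma\in\{0,1\}^d$, all of weight 1. State $\sigma$ outputs $\omega\in\Omega$ with probability $\lambda y_{j,\sigma}(\omega)$. With the remaining probability it outputs a private symbol, which no other state of the block produces. Strings containing a private symbol contribute nothing to the minimum, so by (1),
$$\mathrm{Min}_{T_j}(n)=\lambda^nf_j(n).\tag{5}$$
Take $z^{h_j}$ copies of $T_j$ and expand each by (3). Distribute the resulting blocks between $\mathcal T^+$ and $\mathcal T^-$ according to the product of their signs in (2) and (3). All weights are 1, so the prior is uniform, and (4) gives
$$P_e^A(n)-P_e^B(n)=\lambda^n\Delta_z(n)/Z .$$
By Theorem 4, with $\Delta=D$ the answer to ALWAYS is yes exactly when $U_z$ is empty. With $\Delta=D'$ the answer to EVENTUALLY is yes exactly when $U_z$ is finite. ∎

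**Remark 1.** Every block in this proof has error $O(2^{-n})$. Add to both lists a block of two states of weight 1, which output a common symbol with probability $3/4$ and a private symbol otherwise. The sign of (4) is unchanged, and now both curves are asymptotic to $(3/4)^n/Z$. So Theorem 1(a) holds even for systems known to have the same limit and the same rate.

The zero entries above can be removed if we allow a non-uniform prior.

*Proof of Theorem 1(b).* We replace the private symbols by two symbols $\bot_1,\bot_2$ common to all blocks. For each $j$ and $\sigma$, take three states $(\sigma,1),(\sigma,2),(\sigma,3)$, with weights $1,1,\frac12$. Their rows equal $\lambda y_{j,\sigma}$ on $\Omega$. They divide the remaining mass between $\bot_1$ and $\bot_2$ in the proportions $15:1$, $1:15$ and $1:1$, respectively. Let $T_j''$ contain all these states, and let $T_j'$ contain those of the first two kinds.

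On a string with $i\ge1$ symbols outside $\Omega$,
$$\min\{p_{\sigma,1},p_{\sigma,2}\}\le\sqrt{p_{\sigma,1}\,p_{\sigma,2}}=\big(\sqrt{15}/8\big)^i\,p_{\sigma,3}\le\tfrac12\,p_{\sigma,3}.$$
On such strings, the weighted minima over $T_j'$ and $T_j''$ therefore coincide. On $\Omega^n$, the second minimum is half the first. Hence
$$\mathrm{Min}_{T_j'}(n)-\mathrm{Min}_{T_j''}(n)=\tfrac12\lambda^nf_j(n).$$
Multiply the weights in these two blocks by $z^{h_j}$, and apply (3) and (4). The resulting matrices do not depend on $z$. The total weight satisfies $Z\le C_1z^h$ for a constant $C_1\ge1$, and
$$P_e^A(n)-P_e^B(n)=\lambda^n\Delta_z(n)/(2Z).$$
Whenever $|\Delta_z(n)|\ge z^h\kappa_n/n$, this difference is at least $(\lambda\tau)^n/(2C_1)$ in absolute value.

The only zeros left come from the labels. At each run, independently and with a rational probability $\eta>0$, replace the label by a uniformly random one. Both matrices become strictly positive. Noise cannot decrease an error probability. Nor can it increase one by more than $2^n\eta^{n/2}$, because a majority vote recovers the label unless at least $n/2$ labels were replaced.

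Choose $\eta$ with $2\sqrt\eta<\lambda\tau/(2C_1)$. Then the difference keeps its sign whenever $|\Delta_z(n)|\ge z^h\kappa_n/n$. This condition holds for all the $n$ in items 1, 3 and 4 of Theorem 4, and for all large $n$ in the set of item 2. The conclusion follows as in part (a). ∎

*Proof of Corollary 1.* A bound as in (a) would decide ALWAYS. For (b), the prior $p_z$ just constructed is a rational function of $z$, defined for all real $z\ge1$. By Wilkie's theorem [23], a subset of $\mathbb R$ defined by an elementary condition is a finite union of points and intervals. So the integers $z$ for which $p_z$ satisfies a given elementary condition form a finite or cofinite set. Neither the indices of empty sets nor the indices of finite sets form such a set. ∎

## 6 Attacks on views, and attacks with several tries

*Proof of Theorem 2.* Consider the block $T_j$ of (5), and a set $I\subseteq\{1,\dots,d\}$. Let $E_I(n)$ be the unnormalised error of guessing $\bigoplus_{i\in I}\sigma_i$ in this block. Only strings $\omega^n\in\Omega^n$ contribute to it.

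On such a string, write $y_i$ for $y_i(\omega^n)$. The masses of the two parity classes have sum $\lambda^ny_0\prod_i(1+y_i)$ and difference $\lambda^ny_0\prod_{i\in I}(1-y_i)\prod_{i\notin I}(1+y_i)$. Thus
$$E_I(n)=\frac{\lambda^n}2\sum_{\omega^n}y_0\Big(\prod_{i=1}^d(1+y_i)-\prod_{i\in I}|1-y_i|\prod_{i\notin I}(1+y_i)\Big).$$
Since $1+y-|1-y|=2\min\{1,y\}$, taking the alternating sum gives
$$\sum_{|I|\text{ odd}}E_I(n)-\sum_{|I|\text{ even}}E_I(n)=2^{d-1}\lambda^nf_j(n).\tag{6}$$

Now repeat each index $j$ of (2) $z^{h_j}$ times, and take uniformly distributed states $(j,I,b,\sigma)$. Here $b$ is a bit, and $I$ ranges over the sets of odd size if $j\in J^+$ and of even size if $j\in J^-$. A run outputs $(j,I,b)$ and a sample from row $\sigma$ of $T_j$. Define
$$W=b\oplus\bigoplus_{i\in I}\sigma_i,\qquad W'=W\oplus\sigma_1 .$$
The bit $b$ makes both predicates balanced. Passing from $W$ to $W'$ toggles the element 1 in $I$, which exchanges the odd and the even sets. By (6),
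$$P_e^W(n)-P_e^{W'}(n)=2^{d-1}\lambda^n\Delta_z(n)/|\mathcal S|,$$
and Theorem 4 completes the proof. ∎

*Proof of Theorem 3.* Use the family $D_z$, and let $k=2^d-1$. For $j\in J^\pm$, put $z^{h_j}$ copies of $T_j$ in $\mathcal T^\pm$, without expanding them. Form $A$ and $B$ as in Section 5. When the label names a block, the attacker faces $k+1$ candidates and omits the least likely one. By (5),
$$P^A_{e,k}(n)=\frac{\lambda^n}Z\sum_{j\in J^+}z^{h_j}f_j(n),\qquad P^B_{e,k}(n)=\frac{\lambda^n}Z\sum_{j\in J^-}z^{h_j}f_j(n).$$
The difference is $\lambda^nD_z(n)/Z$. For fixed $z$, the first quantity is positive and $O(\lambda^n\kappa_n)$. Items 1 and 2 of Theorem 4 give the two cases. ∎

**Remark 2.** Theorem 3 can also be read as a statement about one try at a probabilistic view. In the same systems, let $W$ be uniform on $\{0,1\}^d\setminus\{\sigma\}$. Then $P_e^W(n)=1-\frac1k+\frac1kP_{e,k}(n)$. So the dichotomy applies to the distances of the two curves $P_e^W$ from their common limit.

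## 7 Conclusion

Limits and rates settle the eventual comparison of two systems when they differ. We have shown that the remaining cases cannot be settled by any algorithm, nor by any elementary criterion. This applies both to the amount of information leaked and to the leakage of specific views.

Min-entropy leakage is due to Smith [21]. Its behaviour under repeated runs was studied by Köpf and Smith [14] and by Boreale, Pampaloni and Paolini [6,7], and the rate for several hypotheses appears in Leang and Johnson [15]. The study of attackers with $k$ tries is proposed in [7].

Moscarini and Smith [18] rank statistical experiments at large sample sizes, one decision problem at a time, by an index of Chernoff type; see also Azrieli [2]. Our results show that, for a given decision problem with many states, no effective refinement of such an index is complete. Mu, Pomatto, Strack and Tamuz [19], and Farooq, Fritz, Haapasalo and Tomamichel [10], study a different relation, which compares all decision problems at once. They obtain sufficient and generically necessary conditions from Rényi divergences. Boundary cases of that relation are examined in [4,16].

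Earlier hardness results have other sources. Yasuoka and Terauchi [24] show that comparing the leakage of loop-free boolean programs is #P-hard; there the channel is described succinctly. Kiefer [13] proves undecidability of a threshold problem for the total variation distance of hidden Markov models, which have memory. Bell [5] encodes Hilbert's tenth problem in probabilistic automata, where the input word selects each unknown separately. In our setting only the total $n$ can be selected, and everything else is averaged. In having a single parameter, our problem resembles positivity of linear recurrence sequences [20]. Basic sequences are not linear recurrences in general, so our results do not bear on that problem.

The proof owes two ideas to earlier work. Hieronymi and Schulz [11] use Kronecker's theorem for multiplicatively independent bases to encode arbitrary finite data; see also [12]. Adamczewski and Konieczny [1] obtain undecidability for one-variable generalised polynomials by recovering a tuple of unknowns from a single integer. To our knowledge, selecting a tuple inside an average by a moving window, and realising this with Bayes errors, are new.

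Our systems are large. It would be interesting to know what happens with two states, or with two observables. Our method also leaves open the equality of two error curves, and the comparison of Shannon leakage.

## A Appendix: proof of Theorem 4

Take $Q$ from Fact 1. For $m\in\mathbb Z^r$ put
$$G_z(m)=2\,Q(z,|m_1|,\dots,|m_r|)^2-1 .$$
Call $m$ a *solution* if $G_z(m)=-1$. For all other $m$ we have $G_z(m)\ge1$. Solutions exist exactly when $U_z\neq\emptyset$, and they are finitely many exactly when $U_z$ is finite.

Let $h$ be the degree of $G$ in $z$, and let $g$ be its total degree in the $|m_i|$ and $2^{|m_i|}$. Set
$$c=g+1,\qquad c'=2c+2,\qquad N=r+g+3.$$
The letter $C$ denotes positive constants that may change from line to line and do not depend on $n$ or $z$. Constants $C_z$ may depend on $z$. Since $|m_i|\le2^{|m_i|}$,
$$(1+|G_z(m)|)\,2^{-c|m|}\le C_z\,2^{-|m|}.\tag{7}$$

Let $q_1,\dots,q_r$ be distinct odd primes, and define
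$$\theta(m)=\sum_im_i\log q_i,\qquad \alpha=(\alpha_1,\alpha_2)=\Big(\log\frac{256}{243},\ \log\frac{128}{125}\Big).$$
Both $\alpha_i$ lie in $(0,\frac1{10})$. Fix $\nu$ so that Fact 2 holds both for $q_1,\dots,q_r$ and for the pair $3,5$. The point $\theta(m)$ of the circle $\mathbb R/\mathbb Z$ is the code of $m$. The endpoints of the moving arc will be $n\alpha_1$ and $n\alpha_2$.

### A.1 Random walks as a source of basic sequences

A *lazy walk* is a sum of $n$ independent steps equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take $N+4$ independent lazy walks: a vector $X\in\mathbb Z^N$, and $R_1,\dots,R_4$. Their steps form a string $\omega^n$ over $\Omega=\{-1,0,1\}^{N+4}$. Put $V=(n\alpha_1-R_1,\ n\alpha_2-R_2)$.

A *form* is a linear combination of $n$ and the walks whose coefficients are logarithms of positive rationals. Integer coefficients qualify, and so do the $\alpha_i$ and the $\log q_i$. For each form $\ell$ there is $y:\Omega\to\mathbb Q_{>0}$ with $2^\ell=y(\omega^n)$. For integers $i\ge1$, let
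$$\Lambda_i(v)=\min\{2^v,2^{-iv}\}=2^v\min\{1,2^{-(i+1)v}\}.$$
Note that $\Lambda_i(v)\le\Lambda_1(v)=2^{-|v|}$.

A *tent* is a finite nonempty product of factors $\Lambda_i(\ell)$, where each $\ell$ is a form. The expectation of a tent is a basic sequence on $\Omega$: absorb the step probabilities and the factors $2^\ell$ into $y_0$. Finitely many basic sequences can be given the same $d$ by adding functions $y_i\equiv1$.

### A.2 The window

**Lemma 1.** *There is a function $K(x,t)$, for $x\in\mathbb R$ and $t\in\mathbb R^2$, that is a rational linear combination of functions*
$$\sum_{a\in\mathbb Z^3}\Lambda_{i_1}(a_1+x-t_1)\,\Lambda_{i_2}(a_2+t_2-x)\,\Lambda_{i_3}(a_3+t_1-t_2)\tag{8}$$
*and has the following property. It vanishes unless $0<\{x-t_1\}<\{t_2-t_1\}$, that is, unless $x$ lies in the open arc from $t_1$ to $t_2$. In that arc, its ratio to $\|x-t_1\|\,\|t_2-x\|\,\|t_2-t_1\|$ lies between two positive constants.*

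*Proof.* The difference $\Lambda_i-\Lambda_{i+1}$ vanishes for $v\le0$ and equals $2^{-iv}-2^{-(i+1)v}$ for $v\ge0$. Write $\xi=2^{-\{v\}}$ and $\varphi_i(\xi)=\xi^i/(1-2^{-i})$. Summing geometric series gives
$$\sum_{a\in\mathbb Z}(\Lambda_i-\Lambda_{i+1})(a+v)=\varphi_i(\xi)-\varphi_{i+1}(\xi).\tag{9}$$
We have $\varphi_i(1)-\varphi_i(\frac12)=1$ for every $i$. Hence every rational polynomial that vanishes at $0$, and takes equal values at $\frac12$ and $1$, is a rational combination of the differences in (9). This applies to $\psi(\xi)=\xi(1-\xi)(2\xi-1)$ and to $\xi\psi(\xi)$.

Let $(v_1,v_2,v_3)=(x-t_1,\ t_2-x,\ t_1-t_2)$ and $\xi_i=2^{-\{v_i\}}$. Define
$$K=4\prod_{i=1}^3\xi_i\psi(\xi_i)-\prod_{i=1}^3\psi(\xi_i)=(4\xi_1\xi_2\xi_3-1)\prod_{i=1}^3\psi(\xi_i).$$
This is a combination of functions (8). If some $v_i$ is an integer, then $K=0$. Otherwise, since $\sum_i v_i=0$, the sum $\sum_i\{v_i\}$ equals 1 when $x$ is in the arc and 2 when it is not. The factor $4\xi_1\xi_2\xi_3-1$ is then 1 or 0, respectively. Finally, $\psi$ is positive on $(\frac12,1)$ and has simple zeros at both ends. So $\psi(2^{-\{v\}})$ is within constant factors of $\|v\|$. ∎

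In particular, $K$ is nonnegative, bounded, and 1-periodic in each variable. The next lemma aims the window at a given tuple.

**Lemma 2.** *Let $\mu\in\mathbb Z^r$ and $0<\varepsilon\le\frac1{10}$. Among any $C\varepsilon^{-2\nu-6}$ consecutive positive integers there is an $n$ such that:*

- *$K(\theta(\mu),n\alpha)\ge\varepsilon^3/C$;*
- *$K(x,n\alpha)\le C\varepsilon^3$ for all $x$;*
- *$K(x,n\alpha)=0$ whenever $\|x-\theta(\mu)\|\ge2\varepsilon$.*

*The constant $C$ does not depend on $\mu$ or $\varepsilon$.*

*Proof.* By Lemma 1, all three properties hold if $n\alpha$ lies, modulo 1, in the square of side $\varepsilon$ centred at $(\theta(\mu)-\varepsilon,\ \theta(\mu)+\varepsilon)$.

For nonzero $m\in\mathbb Z^2$, Fact 2 gives $\|m\cdot\alpha\|=\|5m_1\log3+3m_2\log5\|\ge(2+5|m|)^{-\nu}$. A sum of $e^{2\pi i\,n\,m\cdot\alpha}$ over consecutive values of $n$ has modulus at most $1/(2\|m\cdot\alpha\|)$. By Fact 3, the fraction of $M$ consecutive values of $n$ that hit the square is at least
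$$\varepsilon^2-C\big(1/H+H^{\nu+2}/M\big).$$
This is positive when $H$ is a large constant multiple of $\varepsilon^{-2}$ and $M$ is a large constant multiple of $\varepsilon^{-2\nu-6}$. ∎

### A.3 Weighting the window by the equation

Define
$$F_z(t)=\sum_{m\in\mathbb Z^r}G_z(m)\,2^{-c|m|}K(\theta(m),t),\qquad F^*(t)=\sum_{m\in\mathbb Z^r}2^{-(c+c')|m|}K(\theta(m),t).$$

**Lemma 3.** *The function $F^*$, and the coefficient of each power of $z$ in $F_z$, are rational linear combinations of $\mathbb Z^2$-periodic functions $\bar\Phi(t)=\sum_{u\in\mathbb Z^N}\Phi(u,t)$. Here each $\Phi$ is positive, $\Phi(X,V)$ is a tent, and*
$$\sum_u\Phi(u,t)\le C,\qquad\sum_u|u|^2\,\Phi(u,t)\le C(1+t_1^2+t_2^2).\tag{10}$$

*Proof.* For an integer $b$, we have $\sum_{j\in\mathbb Z}2^{-|j|-|j-b|}=(|b|+\frac53)2^{-|b|}$. Also $\sum_j2^{-|j|}=3$. Thus
$$|b|=\sum_{j\in\mathbb Z}2^{-|j|}\Big(2^{|b|-|j-b|}-\frac59\Big),\qquad 1=\sum_{j\in\mathbb Z}\frac13\,2^{-|j|}.\tag{11}$$
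Consider a monomial of degree at most $g$ in the $|m_i|$ and $2^{|m_i|}$. Replace each factor $|m_i|$ by the first sum in (11), with a fresh summation variable. Multiply by copies of the second sum until there are exactly $g$ such variables, forming a vector $j\in\mathbb Z^g$.

After expansion, each term contains each $2^{|m_i|}$ to a power at most $g$. Multiply by $2^{-c|m|}$, or by $2^{-(c+c')|m|}$ in the case of $F^*$. Since $c>g$, each term becomes a rational multiple of a product of factors $\Lambda_1$, and this product is at most $2^{-|m|-|j|}$.

Now expand $K(\theta(m),t)$ by (8), and let $u=(m,j,a)$. This gives functions $\Phi$ such that $\Phi(X,V)$ is a tent and
$$0<\Phi(u,t)\le2^{-|m|-|j|-|a_1+\theta(m)-t_1|-|a_2+t_2-\theta(m)|-|a_3+t_1-t_2|}.$$
Summation over $a$ makes $\bar\Phi$ periodic. For real $v$ we have $\sum_{b\in\mathbb Z}2^{-|b+v|}\le3$ and $\sum_{b\in\mathbb Z}b^22^{-|b+v|}\le C(1+v^2)$. Together with $|\theta(m)|\le C|m|$, these give (10). ∎

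### A.4 From lattice sums to basic sequences

A lazy walk $R$ satisfies $\Pr(R=a)=\binom{2n}{n+a}4^{-n}$. Put
$$b_n=\Pr(R=0),\qquad\beta_n=\mathbb E\,2^{-|R|},\qquad\gamma_n=\mathbb E\,2^{-|V|},\qquad\kappa_n=\gamma_nb_n^N .$$
The usual bounds on the central binomial coefficient give
$$\frac1{2\sqrt n}\le b_n\le\beta_n\le3b_n\le\frac3{\sqrt n}.\tag{12}$$
Considering the event that all steps are zero gives $b_n\ge2^{-n}$ and $\gamma_n\ge2^{-3n}$. So $\kappa_n\ge n\tau^n$ with $\tau=2^{-(N+4)}$.

**Lemma 4.** *For $\Phi$ as in Lemma 3, the sequence $f_\Phi(n)=\mathbb E\big[2^{-|V|}\Phi(X,V)\big]$ is basic. For all $n\ge1$,*
$$\big|f_\Phi(n)/\kappa_n-\bar\Phi(n\alpha)\big|\le C/n.$$
*In particular, $f_\Phi(n)=O(\kappa_n)$.*

*Proof.* The sequence is the expectation of a tent, hence basic. For $|a|\le n$,
$$\frac{\Pr(R=a)}{b_n}=\prod_{i=1}^{|a|}\Big(1-\frac{2i-1}{n+i}\Big)\ge1-\frac{a^2}n .$$
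The ratio always lies in $[0,1]$, and the lower bound is trivial for $|a|>n$. Therefore $0\le1-\Pr(X=u)/b_n^N\le|u|^2/n$ for all $u$.

Since $V\equiv n\alpha$ modulo $\mathbb Z^2$, we have $\bar\Phi(V)=\bar\Phi(n\alpha)$. Conditioning on $V$ and using (10),
$$\big|f_\Phi(n)-\kappa_n\bar\Phi(n\alpha)\big|\le\frac{C\,b_n^N}n\;\mathbb E\big[2^{-|V|}(1+V_1^2+V_2^2)\big].$$
The coordinates of $V$ are independent, so it remains to show that $\mathbb E[2^{-|V_i|}V_i^2]\le C\,\mathbb E\,2^{-|V_i|}$.

Let $\pi(a)=\Pr(R=a)\,2^{-|a-n\alpha_i|}$. For $a\ge n\alpha_i$ we have $\pi(a+1)\le\frac12\pi(a)$. For $a\le n\alpha_i$ we have $\Pr(R=a-1)\le\frac{11}9\Pr(R=a)$. This is clear if $a\le0$, and for $0<a\le n/10$ the ratio is $(n+a)/(n-a+1)$. Hence $\pi(a-1)\le\frac23\pi(a)$ for $a\le n\alpha_i$. With $a_0=\lfloor n\alpha_i\rfloor$, we obtain
$$\sum_a\pi(a)(a-n\alpha_i)^2\le\big(\pi(a_0)+\pi(a_0+1)\big)\sum_{j\ge0}(j+1)^2\big(\tfrac23\big)^j\le45\sum_a\pi(a).\qquad∎$$

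### A.5 Completion of the proof

By Lemmas 3 and 4, a rational combination of sequences $z^if_\Phi(n)$, with $i\le h$, equals $\kappa_n\big(F_z(n\alpha)+O(z^h/n)\big)$. Another equals $\kappa_n\big(F^*(n\alpha)+O(1/n)\big)$. Both estimates are uniform in $n,z\ge1$. Multiplying $f_\Phi$ by $\beta_n\le1$ gives another basic sequence: insert the factor $2^{-|R_3|}$ in the expectation.

To control the sign of the error terms, we use the basic sequence
$$\mathbb E\,2^{-|V|-|X|-|R_3|-|R_4|}=\gamma_n\beta_n^{N+2}.$$
By (12), it lies between $\kappa_n/(4n)$ and $C\kappa_n/n$. Add it, multiplied by $z^h$ and by a large fixed integer. We obtain sequences
$$D_z(n)=\kappa_n\Big(\sum_mG_z(m)\,2^{-c|m|}K(\theta(m),n\alpha)+\zeta_z(n)\Big),\tag{13}$$
$$D'_z(n)=\kappa_n\Big(\sum_m\big(2^{-c'|m|}+\beta_nG_z(m)\big)2^{-c|m|}K(\theta(m),n\alpha)+\zeta'_z(n)\Big),\tag{14}$$
where $\zeta_z(n)$ and $\zeta'_z(n)$ lie between $z^h/n$ and $Cz^h/n$. All the basic sequences involved are $O(\kappa_n)$.

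We verify items 1–4 for (13) and (14). Multiplying by a common denominator of the coefficients preserves these items, and repeating indices then gives the form (2).

*Item 1.* If there is no solution, every term of the sum in (13) is nonnegative. So $D_z(n)\ge z^h\kappa_n/n$.

*Item 2.* Let $\mu$ be a solution, and let $L\ge|\mu|$. The codes $\theta(m)$ are distinct modulo 1. So there is $0<\varepsilon\le\frac1{10}$ such that $\|\theta(m)-\theta(\mu)\|\ge2\varepsilon$ for all $m\ne\mu$ with $|m|\le L$.

The integers $n$ provided by Lemma 2 form a set with bounded gaps. For such $n$, only $\mu$ and the tuples with $|m|>L$ contribute to (13). By (7), and because $\sum_{|m|>L}2^{-|m|}\le C2^{-L/2}$, the sum in (13) is at most
$$\varepsilon^3\big(-2^{-c|\mu|}/C+C_z2^{-L/2}\big).$$
Fix $L$ so large that the bracket is negative, and then fix $\varepsilon$. Since $\zeta_z(n)\to0$, item 2 follows after discarding finitely many $n$.

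*Item 3.* Suppose there are finitely many solutions. For large $n$, (12) gives $\beta_n\le2^{-c'|m|}$ for every solution $m$. Every term of the sum in (14) is then nonnegative.

*Item 4.* Suppose there are infinitely many solutions. Let $\mu$ be one with $s=|\mu|$ large, and put $\varepsilon=s^{-3\nu}$. By Fact 2, every $m\ne\mu$ with $|m|\le s^2$ satisfies
$$\|\theta(m)-\theta(\mu)\|\ge(2+s+s^2)^{-\nu}\ge2\varepsilon .$$
The number of consecutive integers required by Lemma 2 is polynomial in $s$. So the lemma provides an $n$ with $2^{c's}\le n<2^{c's+1}$.

By (12), $\beta_n\ge2^{-c's/2}/3$. For large $s$ this gives $2^{-c'|m|}\le\beta_n/2$ whenever $|m|\ge s$. The bracket in (14) then has three parts.

- The term $m=\mu$ is at most $-\beta_n\,2^{-cs}s^{-9\nu}/C$.
- The other nonzero terms have $|m|>s^2$. By (7), they total at most $C_z\,\beta_n\,2^{-s^2/2}$.
- The remainder $\zeta'_z(n)$ is at most $C_z/n$, and $1/n\le2\beta_n/\sqrt n\le2\beta_n\,2^{-(c+1)s}$.

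As $s\to\infty$, the last two parts, and also $z^h/n$, are negligible compared with the first. Thus $D'_z(n)\le-z^h\kappa_n/n$ once $s$ is large enough. Since $s$ is unbounded, this happens for infinitely many $n$. ∎
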